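# A Short Proof that Prompt-attention Learns in Three Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

*Prompt-attention* is a one-layer model of prompt-tuning introduced by Oymak, Rawat, Soltanolkotabi and Thrampoulidis. Their main finite-sample theorem says that three gradient steps and a bias correction find the relevant tokens of a contextual mixture and classify it with exponentially small error. We give a short, self-contained proof. (1) We write the prompt gradient as a sum over pairs of tokens, from which its signal and its size can be read off. (2) We truncate one scalar, after which Bernstein's inequality handles every training step. (3) The resulting theorem is stronger: it has fewer hypotheses, and its sample size is quadratic, instead of quartic, in the inverse signal strength.

## 1 Introduction

Prompt-tuning adapts a frozen transformer by training a few extra input vectors. Oymak et al. [1] reduced it to a model with one prompt and one linear head, and proved that gradient steps from zero teach the prompt to ignore uninformative tokens.

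Most of their proof concerns the prompt gradient, which is a cubic polynomial in the tokens. Its fluctuation is expanded into thirteen terms. These are controlled by six Orlicz-norm estimates, two of which need Talagrand's inequality for heavy-tailed sums. The coefficients of the expansion are then tracked through the random first iterate. This suggests a question:

> *Can the prompt gradient be analyzed without expanding it?*

**Contributions.** We show that it can.

- At zero prompt, the gradient is a residual times the token covariance applied to the head. This covariance is a sum over pairs of tokens. Only pairs with one relevant and one irrelevant token correlate with the label, and all of these have the same mean.
- For a small step size, the model's prediction is already smaller than the signal we want to detect. Truncating it at that level removes the cubic tails, at a cost in probability that token selection incurs anyway. The whole gradient then concentrates as a single subexponential average.
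- We recover the finite-sample theorem of [1] for the same algorithm and step sizes. In the notation below, the required sample size falls from $d(Q/\zeta W)^4$, times logarithms, to $d(Q/\zeta W)^2$. The noise needs no symmetry, third-moment condition or independence across tokens.

**Related works.** The model, the algorithm and the theorem come from [1]. So does the plan of following the iterates in order and turning a score gap into saturated attention. We know of no other proof of the theorem. Deora et al. [2] treat multi-head self-attention with logistic loss and bounded noise. Barnfield et al. [3] obtain exact asymptotics for two gradient steps on a different, Gaussian data model, and they also express the prompt gradient through centered tokens. Neither result contains the theorem considered here. Our tools are classical. The pair formula is the U-statistic form of the sample variance [4], and related uses of score differences in the softmax Jacobian appear in Tarzanagh et al. [5]. Truncation, nets and Bernstein's inequality are standard [6]. Our contribution is to combine them so that the expansion is never needed.

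## 2 Problem setting

### 2.1 Prompt-attention model

An input $X\in\mathbb R^{T\times d}$ has rows $x_1,\dots,x_T$. With $\phi$ the softmax, a prompt $q$ and a head $w$ define

$$
h_q(X)=X^\top\phi(Xq),\qquad f_{w,q}(X)=w^\top h_q(X).
$$

### 2.2 Contextual data model

We use the core dataset model of [1]. The label $y$ is uniform on $\{\pm1\}$. A set $\mathcal R\subset[T]$ of size $\zeta T$, with $0<\zeta<1$, marks the relevant tokens, and

$$
x_t=\begin{cases}s_y:=q_\star+yw_\star,&t\in\mathcal R,\\ z_t,&t\notin\mathcal R.\end{cases}\tag{DATA}
$$

In particular $T\ge2$. Reordering the tokens permutes the attention weights and leaves $h_q$ unchanged. The location of $\mathcal R$ is therefore immaterial, and we treat it as fixed.

### 2.3 Training

Take four independent batches $\mathcal S_1,\dots,\mathcal S_4$ of $n$ i.i.d. examples each. Let $\widehat{\mathbb E}_j$ be the average over $\mathcal S_j$, and let $\mathcal L_j(w,q)=\frac12\widehat{\mathbb E}_j(y-f_{w,q}(X))^2$. The algorithm of [1] computes

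$$
\hat w_1=-\eta\nabla_w\mathcal L_1(0,0),\qquad
\hat q_1=-\gamma\nabla_q\mathcal L_2(\hat w_1,0),\qquad
\hat w_2=-\eta\nabla_w\mathcal L_3(\hat w_1,\hat q_1).
$$

It returns the de-biased predictor $f'=f_{\hat w_2,\hat q_1}-\widehat{\mathbb E}_4f_{\hat w_2,\hat q_1}$.

### 2.4 Assumptions and notations

For $k\in\{1,2\}$, let $\|V\|_{\psi_k}=\inf\{K>0:\mathbb E e^{|V/K|^k}\le2\}$. For a random vector $\xi$, let $\|\xi\|_{\psi_k}=\sup_{\|v\|=1}\|v^\top\xi\|_{\psi_k}$. Put

$$
Q=\|q_\star\|,\qquad W=\|w_\star\|,\qquad \bar w=\frac{w_\star}{W},\qquad
\rho=\frac{q_\star^\top w_\star}{QW},\qquad \kappa=\frac{\zeta W}{Q}.
$$

**Assumption 1.** The family $(z_t)_{t\notin\mathcal R}$ is independent of $y$. Each $z_t$ is centered and satisfies $\|z_t\|_{\psi_2}\le\sigma$.

**Assumption 2.** We have $0<W\le Q$ and $|\rho|W\le Q/4$.

## 3 Gradient-based analysis of prompt-attention

**Theorem 1 (Main theorem).** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$, and set $p=2Te^{-Q^2/(300\sigma^2)}$. Choose any step sizes*

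$$
0<\eta\le\frac{c}{Q^2},\qquad
\gamma\ge\frac{C}{\eta\,\zeta^2(1-\zeta)W^2Q^2}\,\log\frac{2d(1+Q)}{\epsilon\kappa}.
$$

*With probability at least*

$$
1-8e^{2d-cn\kappa^2}-np \tag{1}
$$

*over the training data, a test example $(X,y)$ satisfies all three statements below with probability at least $1-p$.*

1. ***Token selection.*** *The weights $a=\phi(X\hat q_1)$ obey $a_t\ge\frac{1-\epsilon}{\zeta T}$ for $t\in\mathcal R$ and $a_t\le\frac{\epsilon}{(1-\zeta)T}$ for $t\notin\mathcal R$.*
2. ***Feature recovery.*** *$\|h_{\hat q_1}(X)-(q_\star+yw_\star)\|\le\epsilon$.*
3. ***Classification.*** *$yf'(X)>0$. In particular, the test error of $f'$ is at most $p$.*

The proof is in Appendices A and B. Its idea is as follows. The first step points the head along $\bar w$. The second multiplies the head by the label-weighted token covariance, whose mean is a positive multiple of $q_\star w_\star^\top+w_\star q_\star^\top$. The prompt therefore points along $q_\star+\rho Q\bar w$, which separates relevant tokens from noise. A large $\gamma$ then removes the noise, and the last two steps only average clean tokens.

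We now check that Theorem 1 contains the result called "Main theorem: Finite-sample" in [1]. The standing hypotheses there include Assumption 1, $Q>W>0$, and $\sigma$ of constant order.

**Corollary 1 (The theorem of Oymak et al.).** *Under those hypotheses, suppose that for some $\alpha\in(0,3/16)$,*

$$
\Big(\frac3{16}-\frac{\rho^2}8\Big)Q-\Big(\frac94|\rho|+\frac1{16}\Big)W\ge\alpha Q. \tag{2}
$$

*Fix $\epsilon>0$ and $n\ge3$. For all sufficiently small $\eta\lesssim Q^{-2}$ and sufficiently large $\gamma$, statements 1–3 hold with test probability at least $1-2Te^{-c_4\alpha^2Q^2}$, outside a training event of probability at most*

$$
\begin{aligned}
&c_0'\exp\Big(-c_0n\min\Big\{\frac{W^2}{Q^2},\frac{\zeta^2W^2T}{d},1\Big\}\Big)
+c_1'\exp\Big(-\frac{c_1n^{1/3}\kappa^{4/3}}{\log^{2/3}n}\Big)\\
&\qquad+c_3'\,d\exp\Big(-\frac{c_3(n/d)^{1/3}\kappa^{4/3}}{\log^{2/3}n}\Big)+2nTe^{-c_4\alpha^2Q^2},
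\end{aligned}\tag{3}
$$

*where the $c_j,c_j'$ are positive constants.*

*Proof.* We may take $\epsilon\le1$. Condition (2) gives $|\rho|W\le Q/12$, so Theorem 1 applies. With $c_4=1/(300\sigma^2)$ we have $p\le2Te^{-c_4\alpha^2Q^2}$. This gives the test probability and bounds $np$ by the last term of (3).

Next let $x=n\kappa^2/d$. Treating $cx\ge2$ and $cx<2$ separately, and then using $x\ge x^{1/3}-1$, we get

$$
\min\{1,\,8e^{d(2-cx)}\}\le8e^{2-cx}\le8e^{2+c}e^{-cx^{1/3}}.
$$

Since $\kappa\le1\le\log n$, this is at most the third term of (3), with $c_3=c$ and $c_3'=8e^{2+c}$. ∎

**Remark 1 (Sample size).** The third term of (3) is small only when $n$ is at least of order $d\kappa^{-4}$. The corresponding term of (1) is small once $n$ exceeds a constant multiple of $d\kappa^{-2}$. Both bounds need $Q^2/\sigma^2$ to be at least of order $\log(nT)$.

## Discussion

The finite-sample theorem rests on one expectation, one tail bound and Bernstein's inequality. We have not revisited the expressivity, population or sharp asymptotic results of [1], and we do not claim that $d\kappa^{-2}$ is optimal. Natural next steps are 1) using independence between noise tokens to gain from averaging over $T$, 2) removing the term $np$ from (1), and 3) reusing one batch for all the steps.

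## A Gradient calculations and concentration

### A.1 Normalization

Divide the tokens and $\sigma$ by $Q$, and multiply both step sizes by $Q^2$. By the chain rule, each iterate is multiplied by $Q$, so attention weights and predictions do not change. Neither do $\rho$, $\kappa$ and $p$.

It therefore suffices to prove Theorem 1 with $Q=1$ and accuracy $\epsilon_0$, where $\epsilon_0=\epsilon/(1+Q)$ is computed before rescaling. The step-size conditions become

$$
\eta\le c,\qquad \Gamma:=\gamma\eta\kappa^2(1-\zeta)\ge C\log\frac{2d}{\epsilon_0\kappa}. \tag{4}
$$

We may assume $p<1$, since otherwise there is nothing to prove. This forces $\sigma\le1$. From now on,

$$
Q=1,\qquad \sigma\le1,\qquad \|s_y\|\le2,\qquad \kappa=\zeta W\le\min\{\zeta,W\}.
$$

The symbol $O(a)$ denotes a scalar or vector whose norm is at most an absolute constant times $a$. Every token, relevant or not, now satisfies $\|x_t\|_{\psi_2}=O(1)$.

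### A.2 Gradient calculations

At the origin, the softmax equals $\mathbf 1/T$ and has Jacobian $I/T-\mathbf 1\mathbf 1^\top/T^2$. So at $q=0$ we have $f=w^\top m$, $\nabla_wf=m$ and $\nabla_qf=Mw$, where

$$
m=\frac1T\sum_tx_t,\qquad
M=\frac1T\sum_tx_tx_t^\top-mm^\top=\frac1{T^2}\sum_{t<t'}(x_t-x_{t'})(x_t-x_{t'})^\top. \tag{5}
$$

**Lemma 1 (Counting pairs).** *For every fixed $u\in\mathbb R^d$,*

$$
\mathbb E[yM]=\kappa(1-\zeta)\,(q_\star\bar w^\top+\bar wq_\star^\top),\qquad
\|Mu\|_{\psi_1}=O\big((1-\zeta)\|u\|\big).
$$

*Proof.* Two relevant tokens are equal, so their term in (5) vanishes. The term of two irrelevant tokens is independent of $y$ and contributes nothing to $\mathbb E[yM]$. Each of the $\zeta(1-\zeta)T^2$ mixed pairs gives, by Assumption 1,

$$
\mathbb E\big[y(s_y-z_t)(s_y-z_t)^\top\big]=\mathbb E[ys_ys_y^\top]=q_\star w_\star^\top+w_\star q_\star^\top.
$$

This proves the identity.

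Every nonzero term of (5) involves an irrelevant token, so there are at most $(1-\zeta)T^2$ of them. For a unit vector $v$, the product $v^\top(x_t-x_{t'})\cdot(x_t-x_{t'})^\top u$ has $\psi_1$-norm $O(\|u\|)$ by Fact 1. The triangle inequality gives the bound. ∎

### A.3 Controlling the irrelevant tokens

Call an example *$v$-quiet* if $|v^\top z_t|\le\|v\|/10$ and $\|z_t\|\le\sqrt d$ for all $t\notin\mathcal R$.

**Lemma 2.** *For fixed $v$, an example fails to be $v$-quiet with probability at most $p/8$.*

*Proof.* Markov's inequality gives $\mathbb P(|v^\top z_t|>\|v\|/10)\le2e^{-1/(100\sigma^2)}$. By convexity,

$$
\mathbb E e^{\|z_t\|^2/(d\sigma^2)}\le\frac1d\sum_{j=1}^d\mathbb E e^{z_{t,j}^2/\sigma^2}\le2,
$$

so $\mathbb P(\|z_t\|>\sqrt d)\le2e^{-1/\sigma^2}$. A union bound gives failure probability at most $4Te^{-1/(100\sigma^2)}=p^3/(2T^2)\le p/8$. ∎

## B Finite-sample gradient analysis: Proof of Theorem 1

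Let $\delta\in(0,1/4]$ be a small absolute constant, and suppose $\eta\le\delta$. The constants hidden in $O(\cdot)$ do not depend on $\delta$, so the finitely many smallness requirements below can all be met.

By Fact 2, if $\|\xi\|_{\psi_1}=O(1)$, then a batch average satisfies

$$
\widehat{\mathbb E}_j\xi=\mathbb E\xi+O(\delta\kappa)
\quad\text{except with probability}\quad 2e^{2d-c_B\delta^2n\kappa^2}. \tag{6}
$$

We use (6) once per batch, conditionally on the earlier batches. The exceptional probabilities are added up in B.5.

### B.1 First gradient step

We have $\hat w_1=\eta\widehat{\mathbb E}_1[ym]$, where $\mathbb E[ym]=\kappa\bar w$ and $\|ym\|_{\psi_1}=O(1)$. By (6),

$$
\hat w_1=\eta\kappa u,\qquad u=\bar w+O(\delta). \tag{7}
$$

For small $\delta$, it follows that $\|u\|\le2$ and $\|\hat w_1\|\le2\delta\kappa$.

### B.2 Second gradient step

Fix $\mathcal S_1$ such that (7) holds. By A.2,

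$$
\hat q_1=\gamma\eta\kappa\;\widehat{\mathbb E}_2\big[(y-\hat w_1^\top m)Mu\big].
$$

Truncate the prediction by setting

$$
r=\hat w_1^\top m\cdot\mathbf 1\{|\hat w_1^\top m|\le4\delta\kappa\},\qquad
\xi=\frac{(y-r)Mu}{1-\zeta}.
$$

Since $|y-r|\le2$, Lemma 1 gives $\|\xi\|_{\psi_1}=O(1)$. Since $|r|\le4\delta\kappa$, Fact 1 gives $\|\mathbb E[rMu]\|\le4\delta\kappa\|Mu\|_{\psi_1}$. Hence, by Lemma 1 and (7),

$$
\mathbb E\xi=\kappa(q_\star\bar w^\top+\bar wq_\star^\top)u+O(\delta\kappa)
=\kappa(q_\star+\rho\bar w)+O(\delta\kappa).
$$

The $n$ copies of $\xi$ in $\mathcal S_2$ are i.i.d., so (6) yields

$$
g:=\kappa^{-1}\widehat{\mathbb E}_2\xi=q_\star+\rho\bar w+O(\delta). \tag{8}
$$

Now intersect this event with the event that every example in $\mathcal S_2$ is $\hat w_1$-quiet. There, each token satisfies $|\hat w_1^\top x_t|\le2\|\hat w_1\|\le4\delta\kappa$. The truncation is thus inactive on the whole batch, and

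$$
\hat q_1=\Gamma g.
$$

### B.3 Learning the relevant features

For small $\delta$, (8) and $|\rho|W\le1/4$ give $\|g\|\le3$ and, for both labels,

$$
g^\top s_y=1+\rho^2+2y\rho W+O(\delta)\ge\frac4{10}.
$$

Consider any $g$-quiet example. Its irrelevant tokens have $g^\top z_t\le3/10$. Its relevant tokens share one attention weight, which is at most $1/(\zeta T)$. So each irrelevant weight is at most $\tau/T$, where $\tau=e^{-\Gamma/10}/\zeta$. The irrelevant weights sum to at most $\tau$, so each relevant weight is at least $(1-\tau)/(\zeta T)$. Writing $h=h_{\hat q_1}(X)$, we also have

$$
\|h-s_y\|=\Big\|\sum_{t\notin\mathcal R}a_t(z_t-s_y)\Big\|\le3\sqrt d\,\tau\le\delta\kappa\epsilon_0. \tag{9}
$$

The last inequality follows from (4) and $\zeta\ge\kappa$ if we take $C=20+10\log_2(3/\delta)$. It also shows that $\tau\le\epsilon_0$. Thus every $g$-quiet example satisfies statements 1 and 2.

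### B.4 Third gradient step and de-biasing

By (6), both $\widehat{\mathbb E}_3y$ and $\widehat{\mathbb E}_4y$ are $O(\delta\kappa)$. Suppose also that every example in $\mathcal S_3$ and $\mathcal S_4$ is $g$-quiet. On these examples, (9) gives $h=q_\star+yw_\star+O(\delta\kappa)$ and $\|h\|\le3$. Using $\|\hat w_1\|\le2\delta\kappa$, we obtain

$$
\frac{\hat w_2}{\eta}=\widehat{\mathbb E}_3[yh]-\widehat{\mathbb E}_3[(\hat w_1^\top h)h]=w_\star+O(\delta\kappa),
\qquad \widehat{\mathbb E}_4h=q_\star+O(\delta\kappa).
$$

A $g$-quiet test example therefore has $y(h-\widehat{\mathbb E}_4h)=w_\star+O(\delta\kappa)$. Since $\kappa\le W$,

$$
yf'(X)=\eta\big(w_\star+O(\delta\kappa)\big)^\top\big(w_\star+O(\delta\kappa)\big)=\eta W^2\big(1+O(\delta)\big)>0
$$

for small $\delta$. This is statement 3.

### B.5 Finishing the proof

Fix $\delta$ to meet the requirements above, and set $c=\min\{\delta,c_B\delta^2\}$. The four uses of (6) fail with total probability at most $8e^{2d-cn\kappa^2}$. We also asked $3n$ training examples to be quiet, each in a direction determined by earlier batches. By Lemma 2, this fails with probability at most $3np/8\le np$. Together these give (1).

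Given such training data, $g$ is fixed. By Lemma 2, a test example is $g$-quiet with probability at least $1-p$, and it then satisfies statements 1–3. ∎

## C Useful facts

**Fact 1.** *For real random variables $U,V$, not necessarily independent, $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$ and $\mathbb E|V|\le\|V\|_{\psi_1}\log2$.*

The first inequality is [6, Lemma 2.7.7]. The second is Jensen's inequality.

**Fact 2 (Bernstein's inequality for vectors).** *There is an absolute constant $c_B>0$ such that, for i.i.d. $\xi_1,\dots,\xi_n\in\mathbb R^d$ with $\|\xi_1\|_{\psi_1}\le K$ and for $0<t\le1$,*

$$
\mathbb P\Big(\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|>Kt\Big)\le2e^{2d-c_Bnt^2}.
$$

*Proof.* The scalar inequality [6, Corollary 2.8.3] states that independent centered $V_i$ with $\|V_i\|_{\psi_1}\le L$ satisfy

$$
\mathbb P\Big(\Big|\frac1n\sum_iV_i\Big|\ge s\Big)\le2\exp\big(-c'n\min\{s^2/L^2,\,s/L\}\big)
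$$

for an absolute $c'>0$. The unit sphere has a $1/2$-net $\mathcal N$ of size at most $5^d\le e^{2d}$ [6, Corollary 4.2.13], and $\|x\|\le2\max_{v\in\mathcal N}v^\top x$ for all $x$. Apply the scalar inequality to $V_i=v^\top(\xi_i-\mathbb E\xi_i)$ with $L=2K$ and $s=Kt/2$, and sum over $v\in\mathcal N$. ∎
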